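# Certifying Monotonicity and Concavity in Games at Logarithmic Levels of the Sum-of-Squares Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leon, Sakos, Sim and Varvitsiotis introduced a sum-of-squares hierarchy that certifies every strictly monotone polynomial game at some finite level. We bound this level in terms of the size of the game. Fix the degree and the relative margin of monotonicity. If the joint strategy set is a product of simplices with $V$ pure profiles, level $O(\log V)$ suffices, and this order is optimal. If any number of linear or SOS-concave constraints is added, level $O(\log^2V)$ suffices, and level $\Omega(\log^{3/2}V)$ can be necessary. For a bounded number of simplices, the level is therefore polylogarithmic in the dimension. We also show that no dimension-free bound holds, even for two players with one simplex each.

## 1 Introduction

Monotone games have Nash equilibria, and strictly monotone games have exactly one [Ros65]. These guarantees help a modeler only if monotonicity can be checked. Leon, Sakos, Sim and Varvitsiotis [LSSV25] showed that checking it is NP-hard for polynomial games. They proposed a hierarchy of semidefinite programs whose values bound the largest eigenvalue of the symmetrized Jacobian from above. Their main theorem [LSSV25, Theorem 3.2] says that these values converge, and that they become negative at a finite level exactly when the game is strictly monotone. It does not bound that level.

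For a *fixed* strategy set, recent work settles the speed of convergence. Hierarchies of this type have worst-case error $\Theta(\log^4\ell/\ell^2)$ at level $\ell$ [BGH+26, ZG26], and $\Theta(\ell^{-4})$ under a constraint qualification [BGH+26]. The constants depend on the dimension and on the constraints. In the bounds known to us that track the dimension, the level grows at least polynomially with it (Appendix A). Games, however, are usually large because the players have many actions. This leads to the following question:

> *How fast must the level of the hierarchy grow with the size of the game?*

**Our Techniques and Contributions.** We analyze the hierarchy of [LSSV25] without changing it. The usual route to logarithmic bounds conditions a pseudo-distribution on sampled actions. That requires products of constraints, which this hierarchy lacks. We use instead a Jensen inequality that needs only one constraint at a time. To handle additional constraints, we also reweight by a power of one extremal test function.

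- On a product of simplices with $V$ vertices, relative error $\varepsilon$ is reached at level $O(d^3\varepsilon^{-3/2}\log V)$ for games of degree $d$ (Theorem 3.1).
- On convex subsets of such a product, $O(d^4\varepsilon^{-5/2}\log^2V)$ levels suffice beyond those that certify linear inequalities. The bound does not depend on the number or conditioning of the constraints, and it implies the convergence theorem of [LSSV25] (Theorem 3.1).
- The first bound is optimal in $V$, the exponent $2$ in the second cannot be lowered below $3/2$, and the dependence on the number of actions cannot be removed (Theorem 4.1).

## 2 Preliminaries

### 2.1 Polynomial Games and the Hierarchy

Let $\mathscr G$ be a game with polynomial payoffs $u_i$ of degree at most $d$, where $d\ge3$. Its joint strategy set is a nonempty compact convex set
$$\mathcal X=\{x\in\mathbb R^m: g_j(x)\ge0,\ h_j(x)=0\text{ for all }j\}.$$
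Let $\mathbf{SJ}(x)$ be the symmetric part of the Jacobian of $(\nabla_{x_i}u_i)_i$. For compact $K$, put
$$\lambda(K)=\max_{x\in K}\lambda_{\max}(\mathbf{SJ}(x)).$$
The game is monotone if $\lambda(\mathcal X)\le0$. Following [LSSV25], we call it *strictly monotone* if $\lambda(\mathcal X)<0$.

The cone $Q_\ell(\mathcal X)$ consists of the polynomials $\sigma_0+\sum g_j\sigma_j+\sum h_jP_j$, where the $\sigma_j$ are sums of squares (SOS) and all $\sigma_j,P_j$ have degree at most $2\ell$. Their union $Q(\mathcal X)$ is *Archimedean* if it contains $N-\|x\|^2$ for some $N$. With $\mathcal B=\{y\in\mathbb R^m:y^{\mathsf T}y=1\}$, the hierarchy is
$$\mathrm{SOS}_\ell(\mathscr G)=\inf\{\lambda:\ \lambda-y^{\mathsf T}\mathbf{SJ}(x)y\in Q_\ell(\mathcal X\times\mathcal B)\}\ \ge\ \lambda(\mathcal X).$$

### 2.2 Certified Linear Inequalities

The linear inequalities certified at level $r$ define the convex set
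$$\mathcal X^{(r)}=\{x: a(x)\ge0\text{ for every affine }a\in Q_r(\mathcal X)\}\supseteq\mathcal X .$$
A polynomial $g$ is *SOS-concave* if $-\nabla^2g=PP^{\mathsf T}$ for a polynomial matrix $P$.

**Proposition 2.1.**

1. *If all constraints are affine, then $\mathcal X^{(0)}=\mathcal X$.*
2. *If the $h_j$ are affine and the $g_j$ are SOS-concave of degree at most $2r$, then $\mathcal X^{(r)}=\mathcal X$.*
3. *If $Q(\mathcal X)$ is Archimedean, then the sets $\mathcal X^{(r)}$ are eventually compact and decrease to $\mathcal X$.*

### 2.3 Products of Simplices

Let $\Delta\subseteq\mathbb R^m$ be a product of simplices with $V$ vertices. We assume $V\ge\max\{m,2\}$. This holds if $\Delta$ is full-dimensional, and also if its factors are probability simplices with at least two actions each.

A polynomial $P$ of degree at most $D$ has a *polar form*: the symmetric function $T(v_1,\dots,v_D)$ that is affine in each argument and satisfies $T(x,\dots,x)=P(x)$. It is given by
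$$T(v_1,\dots,v_D)=\frac1{D!}\sum_{\emptyset\ne S\subseteq[D]}(-1)^{D-|S|}|S|^D\,P\Big(\frac1{|S|}\sum_{t\in S}v_t\Big).\tag{1}$$
The absolute values of the weights in (1) sum to at most $(2e)^D$.

From now on, $D=d-2$, $T$ is the polar form of $\mathbf{SJ}$, and $M=\max_{\Delta^D}\|T\|$ in the operator norm. By (1),
$$\max_\Delta\|\mathbf{SJ}\|\le M\le(2e)^{D}\max_\Delta\|\mathbf{SJ}\|.$$
The letters $C$ and $c$ denote positive absolute constants.

## 3 Certifying Monotonicity at Low Levels

Our main theorem is proved in Appendix B.

**Theorem 3.1.** *Suppose that $\mathcal X^{(r)}\subseteq\Delta$, and let $0<\varepsilon\le1$.*

1. *If $k\ge Cd^3\varepsilon^{-3/2}\log V$, then $\mathrm{SOS}_{r+k}(\mathscr G)\le\lambda(\Delta)+\varepsilon M$.*
2. *If $k\ge Cd^4\varepsilon^{-5/2}\log^2V$, then $\mathrm{SOS}_{r+k}(\mathscr G)\le\lambda(\mathcal X^{(r)})+\varepsilon M$.*

Statement 2 applies to every game covered by [LSSV25, Theorem 3.2]. If $Q(\mathcal X)$ is Archimedean, Proposition 2.1 places $\mathcal X^{(r)}$ in a fixed simplex for all large $r$, and gives $\lambda(\mathcal X^{(r)})\to\lambda(\mathcal X)$. The convergence $\mathrm{SOS}_\ell(\mathscr G)\to\lambda(\mathcal X)$ follows.

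In the first two cases of Proposition 2.1, we also obtain a bound on the finite level in that theorem.

**Corollary 3.2.** *Let $\mathcal X^{(r)}=\mathcal X\subseteq\Delta$. Let $\mathscr G$ be strictly monotone, with condition number $\kappa=M/|\lambda(\mathcal X)|$. Then $\mathrm{SOS}_\ell(\mathscr G)<0$ whenever*
$$\ell\ge r+Cd^4\kappa^{5/2}\log^2V.$$
*If $\mathcal X=\Delta$, then $\ell\ge r+Cd^3\kappa^{3/2}\log V$ suffices.*

This is Theorem 3.1 with $\varepsilon=1/(2\kappa)$.

## 4 Lower Bounds on the Level

The games below have bounded degree and bounded condition number, so only their size prevents certification. The proof is in Appendix B.5.

**Theorem 4.1.** *In each of the following cases there are two-player games of degree at most $5$, with $V$ arbitrarily large, such that*
$$\max_\Delta\|\mathbf{SJ}\|\le3,\qquad\lambda(\mathcal X)\le-\tfrac1{20},\qquad\mathrm{SOS}_\ell(\mathscr G)\ge\tfrac1{20}.$$
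*Here $\Delta$ is a product of probability simplices, and $\mathcal X\subseteq\Delta$ is given by affine constraints.*

1. *$\mathcal X=\Delta$ and $\ell\le c\log V$.*
2. *$\Delta$ has two factors and $\ell\le c(\log V)^{3/2}$.*
3. *$\mathcal X=\Delta$ has two factors and $\ell\le c(\log V)^{1/18}$.*

Statement 1 follows from a known lower bound for 3XOR. Together with Corollary 3.2, it shows that the worst-case level on products of simplices is $\Theta(\log V)$. Statement 2 shows that linear constraints strictly raise this order. Statement 3 rules out bounds that ignore the number of actions.

## 5 Modifications for Concavity

The proof of Theorem 3.1 uses only that $\mathbf{SJ}$ is a symmetric polynomial matrix of degree at most $D$ and size at most $m$. It therefore applies to each Hessian $\nabla^2_{x_i}u_i$, and hence to the concavity hierarchy of [LSSV25]. In the games of Theorem 4.1, $\mathbf{SJ}$ is block diagonal with these Hessians as blocks, so the lower bounds carry over too.

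## 6 Application: Extensive-Form Games with Imperfect Recall

Consider a game tree of depth at most $d$, with $s$ information sets and at most $A$ actions in each. Behavioral strategies form a product of simplices with $V\le A^s$, and payoffs have degree at most $d$. If the game is strictly monotone, Corollary 3.2 certifies it at level $O(d^3\kappa^{3/2}s\log A)$.

For fixed $d$, $s$ and $\kappa$, the semidefinite program has size $A^{O(\log A)}$. A level proportional to the dimension would give size $2^{\Omega(A)}$.

## 7 Discussion

At fixed degree and relative accuracy, we have determined the worst-case level on products of simplices. With additional constraints, we have only placed the exponent of $\log V$ between $3/2$ and $2$. We do not claim that our exponents of $\varepsilon$ are optimal. For one fixed strategy set and $\varepsilon\to0$, the rates of [BGH+26, ZG26] are faster. Finally, $M$ is measured on $\Delta$, so the constrained bound is most useful when the game is well scaled on the whole product.

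## Appendix A. Additional Related Work

**Dependence on the dimension.** The bounds for the sphere [FF21], the cube [BS24] and general sets [BMP25] require a level that grows at least polynomially with the dimension. Pólya-type certificates give dimension-free bounds on the simplex [dKLP06, SH06], but they multiply constraints together. The conditioning arguments of [BH13, BKS14] give logarithmic levels for relaxations in which products of probabilities are known to be nonnegative. Theorem 4.1 shows that neither kind of bound transfers in general to the quadratic module.

**Ideas used here.**

- Jensen's inequality for SOS-convex polynomials comes from [HN10, Las09].
- The degree elevation in B.3 is the one behind Pólya-type bounds.
- Chebyshev amplification appears in [Ste96, ZG26].
- Reweighting by powers of linear forms is used in [BKS17].
- The row and column test in B.5 is modeled on birthday repetition [AIM14]. The exponent $3/2$ was suggested by the sample complexity of private query release [BUV14].
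- The last example amplifies the fact that a product of two constraints need not lie in the quadratic module, which was quantified in [BS24, BGH+26].

## Appendix B. Omitted Proofs from Main Text

### B.1 Proof of Proposition 2.1

Statement 1 holds because $g_j,\pm h_j\in Q_0(\mathcal X)$.

For Statement 2, let $a$ be the tangent of $g_j$ at a point $z$. Then
$$a(x)-g_j(x)=-\int_0^1(1-\tau)\,(x-z)^{\mathsf T}\nabla^2g_j(z+\tau(x-z))\,(x-z)\,d\tau .$$
An exact quadrature rule with positive weights shows that the right side is SOS. So $a\in Q_r(\mathcal X)$, and every $z\in\mathcal X^{(r)}$ satisfies $g_j(z)=a(z)\ge0$.

For Statement 3, Putinar's theorem [Put93] puts every affine function that is positive on $\mathcal X$ in some $Q_r(\mathcal X)$. Finitely many such functions cut out a bounded set, and all of them together cut out $\mathcal X$. ∎

### B.2 Three Lemmas for Theorem 3.1

The case $M=0$ is trivial, so rescale to $M=1$. Write $K=\mathcal X^{(r)}$ and $f=y^{\mathsf T}\mathbf{SJ}(x)y$. We repeatedly use that nonnegative univariate polynomials are SOS.

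A *pseudo-expectation of order $k$* is a linear functional $L$ on $\mathbb R[x,y]_{\le2k}$ such that
$$L(1)=1,\qquad L(a\sigma)\ge0,\qquad L\big((1-y^{\mathsf T}y)P\big)=0 .$$
Here $a$ ranges over affine functions of $x$ that are nonnegative on $K$, $\sigma$ is SOS, and $\deg\sigma,\deg P\le2k-2$.

**Lemma B.1.** *If $2k\ge d$, then $\mathrm{SOS}_{r+k}(\mathscr G)\le\sup_LL(f)$, where $L$ ranges over pseudo-expectations of order $k$.*

*Proof.* The set $K$ is nonempty and compact. By the bipolar theorem, the affine functions nonnegative on $K$ form the closure of the cone of affine members of $Q_r(\mathcal X)$. Those positive on $K$ are interior to this closure, and so belong to $Q_r(\mathcal X)$.

Let $\lambda<\mathrm{SOS}_{r+k}(\mathscr G)$. Separation gives $L\ne0$ that is nonnegative on $Q_{r+k}(\mathcal X\times\mathcal B)\cap\mathbb R[x,y]_{\le2k}$ and satisfies $L(\lambda-f)\le0$. It remains to show that $L(1)>0$.

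Choose $R\ge1$ with $R\pm x_i>0$ on $K$. The identity
$$2R(R^2-t^2)=(R+t)(R-t)^2+(R-t)(R+t)^2\tag2$$
gives $L(x_i^2P^2)\le R^2L(P^2)$ for $\deg P<k$. The sphere equation gives the same bound for $y_i$. If $L(1)=0$, then $L$ vanishes on the squares of all monomials of degree at most $k$. Cauchy–Schwarz then gives $L=0$, a contradiction. ∎

Let $\mathcal C$ be the cone generated by the multiples of $1-y^{\mathsf T}y$ and the products $a\sigma$, where $a$ is affine and nonnegative on $\Delta$ and $\sigma$ is SOS. It is closed under multiplication by squares. It contains all multiples of affine functions that vanish on $\Delta$, because $4P=(P+1)^2-(P-1)^2$. Since $K\subseteq\Delta$, a pseudo-expectation of order $k$ is nonnegative on members of $\mathcal C$ with a representation of degree at most $2k-2$.

**Lemma B.2.** *Let $G(z_1,\dots,z_R;x,y)$ be a polynomial of degree at most $d$ that is affine in each $z_t\in\mathbb R^m$. Let $\chi$ be a nonnegative convex polynomial on $\mathbb R$. Then*
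$$\sum_{v_1,\dots,v_R}\chi\big(G(v_1,\dots,v_R;x,y)\big)-\chi\big(G(x,\dots,x;x,y)\big)\in\mathcal C,$$
*where each $v_t$ ranges over the vertices of $\Delta$. The representation has degree $O(d\deg\chi)$.*

*Proof.* Fix one factor of $\Delta$. Let $w_i$ be its vertices, and let $b_i(x)$ be its barycentric coordinates, extended affinely so that $\sum b_i=1$.

Let $H(w;x,y)$ have degree at most $d$ and be affine in a variable $w$ belonging to this factor. Put $H_i=H(w_i;x,y)$. Let $\bar H$ be the result of substituting the corresponding block of $x$ for $w$. Then $\sum b_iH_i-\bar H$ is a sum of multiples of affine functions that vanish on $\Delta$.

As in B.1, the polynomial $S(t',t)=\chi(t')-\chi(t)-\chi'(t)(t'-t)$ is SOS. Hence
$$\sum_i\chi(H_i)-\chi(\bar H)=\sum_i(1-b_i)\chi(H_i)+\sum_ib_iS(H_i,\bar H)+\chi'(\bar H)\Big(\sum_ib_iH_i-\bar H\Big)\in\mathcal C.$$

Apply this successively to every block of every argument $z_t$, and add the resulting relations. No weight $b_i$ remains on the terms $\chi(H_i)$. Thus constraints are never multiplied together, and the degree does not grow. ∎

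**Lemma B.3.** *Let $\lambda\in[-1,1]$ and $E\ge1/\varepsilon$, and put $I=[-2,\lambda+\varepsilon/2]$. There is a nonnegative convex polynomial $\chi$ of degree $O(E/\sqrt\varepsilon)$, with $\chi\le1$ on $I$, such that*
$$L(\chi(f))\le e^E\quad\Longrightarrow\quad L(f)\le\lambda+\varepsilon$$
*for every pseudo-expectation $L$ of order at least $d\deg\chi$.*

*Proof.* Let $\mathrm{Ch}_j$ be the Chebyshev polynomial of degree $j$, and set
$$\chi_0(t)=\int_0^t(t-\tau)\,\mathrm{Ch}_j(\tau)^2\,d\tau.$$
This polynomial is convex, nonnegative, and at most $1$ on $[-1,1]$. With $\eta=\varepsilon/8$ and $t\ge1+2\eta$,
$$\chi_0(t)\ge\tfrac12\eta^2\,\mathrm{Ch}_j(1+\eta)^2\ge\tfrac18\eta^2e^{2j\sqrt\eta}.$$
The right side exceeds $e^E$ for some $j=O(E/\sqrt\varepsilon)$.

Let $\chi$ be $\chi_0$ composed with the increasing affine map from $I$ onto $[-1,1]$. Since $|I|\le4$, we have $\chi>e^E$ on $[\lambda+\varepsilon,\infty)$. Finally, $\chi$ minus its tangent at $L(f)$ is SOS, so $\chi(L(f))\le L(\chi(f))$. ∎

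### B.3 Proof of Theorem 3.1, Statement 1

Put $\lambda=\lambda(\Delta)$ and $R=\lceil2D^2/\varepsilon\rceil$. Let $A(z_1,\dots,z_R)$ be the average of $T(z_{t_1},\dots,z_{t_D})$ over all tuples of distinct indices. It is affine in each $z_t$, has degree at most $D$, and satisfies $A(x,\dots,x)=\mathbf{SJ}(x)$.

Averaging over all tuples instead gives $\mathbf{SJ}(\frac1R\sum z_t)$. At most a fraction $D^2/(2R)$ of the tuples repeat an index. So, for vertices $v=(v_1,\dots,v_R)$,
$$\Big\|A(v)-\mathbf{SJ}\Big(\frac1R\sum v_t\Big)\Big\|\le\frac{D^2}R\le\frac\varepsilon2 .$$
The spectrum of $A(v)$ therefore lies in the interval $I=[\alpha,\alpha']$ of Lemma B.3.

Take $\chi$ from that lemma with $E=R\log V$. By the Markov–Lukács theorem,
$$1-\chi(t)=\sigma_0(t)+(t-\alpha)\sigma_1(t)+(\alpha'-t)\sigma_2(t),$$
where the $\sigma_i$ are SOS of degree $O(\deg\chi)$. Both $y^{\mathsf T}A(v)y-\alpha$ and $\alpha'-y^{\mathsf T}A(v)y$ are SOS modulo $1-y^{\mathsf T}y$. Hence $1-\chi(y^{\mathsf T}A(v)y)\in\mathcal C$.

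Lemma B.2 with $G=y^{\mathsf T}Ay$ now gives $L(\chi(f))\le V^R=e^E$. All representations used have degree $O(d\deg\chi)=O(d^3\varepsilon^{-3/2}\log V)$. Lemmas B.3 and B.1 finish the proof. ∎

### B.4 Proof of Theorem 3.1, Statement 2

A *test* is a polynomial $\psi=a(x)+y^{\mathsf T}Wy$, with $a$ affine and $W$ symmetric. Associate with it the matrix $\hat\psi=\bigoplus_v(a(v)\mathrm I+W)$ of size $Vm$, where $v$ ranges over the vertices of $\Delta$. The operator norm of $\hat\psi$ is $\|\psi\|_\infty=\max_{\Delta\times\mathcal B}|\psi|$.

A test of norm zero is an affine function vanishing on $\Delta$ plus a multiple of $1-y^{\mathsf T}y$. Pseudo-expectations annihilate its multiples in the degrees used below, so we identify it with zero.

Let $p$ and $q$ be the least even integers with $p\ge\log(Vm)$ and $q\ge D\log V$. Write $\|\psi\|_p$ for the Schatten $p$-norm of $\hat\psi$. Then $\|\psi\|_\infty\le\|\psi\|_p\le e\|\psi\|_\infty$. For $p\ge2$, [BCL94] gives
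$$\tfrac12\big(\|\phi+\psi\|_p^2+\|\phi-\psi\|_p^2\big)\le\|\phi\|_p^2+(p-1)\|\psi\|_p^2.\tag3$$

**Lemma B.4.** *Let $\beta$ be an even integer with $\tau:=\sqrt{epq/\beta}\le1/(4e)$. Let $\sigma$ be SOS, and let $L$ have order at least $C(\beta+\deg\sigma)$ and satisfy $L(\sigma)>0$. Then there is a test $\phi$ with $1-\phi^2\in\mathcal C$ such that*
$$Z':=L(\sigma\phi^{\beta-q})\ge e^{-\beta}L(\sigma).$$
*Moreover, the functional $L'(P)=L(\sigma\phi^{\beta-q}P)/Z'$ satisfies*
$$L'\big((\psi-L'\psi)^q\big)\le(36\tau\|\psi\|_\infty)^q\qquad\text{for every test }\psi.$$

*Proof.* Choose $\phi$ to maximize $L(\sigma\phi^\beta)$ subject to $\|\phi\|_p=1$, and call the maximum $Z$. Comparison with a constant test gives $Z\ge e^{-\beta}L(\sigma)$.

Write $\phi=a+y^{\mathsf T}Wy$ and $\mu=\lambda_{\max}(W)$. Since $\|\phi\|_\infty\le1$,
$$1-\phi=(1-\mu-a)+y^{\mathsf T}(\mu\mathrm I-W)y+\mu(1-y^{\mathsf T}y)\in\mathcal C.$$
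Likewise $1+\phi\in\mathcal C$. By (2), $1-\phi^2\in\mathcal C$, and so $1-\phi^j\in\mathcal C$ in degree $O(j)$ for every even $j$. In particular $Z'\ge Z$.

Define $\Lambda(\psi)=\operatorname{tr}(\hat\phi^{\,p-1}\hat\psi)$. Then $\Lambda(\phi)=1$ and $|\Lambda(\psi)|\le\|\psi\|_p$.

Suppose first that $\Lambda(\psi)=0$ and $\|\psi\|_p=1$. By (3), the function $t\mapsto\|\phi+t\psi\|_p^2-(p-1)t^2$ is concave. Its derivative at $0$ is $2\Lambda(\psi)=0$. Thus $\|\phi+t\psi\|_p^2\le1+pt^2$, and the maximality of $\phi$ gives
$$\binom\beta q t^qL(\sigma\phi^{\beta-q}\psi^q)\le\tfrac12L\Big(\sigma\big[(\phi+t\psi)^\beta+(\phi-t\psi)^\beta\big]\Big)\le Ze^{\beta pt^2/2}.$$
The first inequality holds because the odd terms cancel and the even terms are SOS. Take $t^2=q/(\beta p)$, and use $\binom\beta q\ge(\beta/q)^q$ and $Z'\ge Z$. By homogeneity,
$$L'(\psi^q)\le(\tau\|\psi\|_p)^q\qquad\text{whenever }\Lambda(\psi)=0.\tag4$$

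The tangent inequality for $t^q$ gives $|L'\psi|^q\le L'(\psi^q)$. Apply (4) to $1-\Lambda(1)\phi$, whose $p$-norm is at most $2e$. We obtain
$$|1-\Lambda(1)L'\phi|\le2e\tau\le\tfrac12.$$
As $|L'\phi|\le1$, this forces $|\Lambda(1)|\ge\frac12$.

For an arbitrary test $\psi$, put $\psi_0=\psi-\Lambda(\psi)/\Lambda(1)$. Then $\Lambda(\psi_0)=0$ and $\|\psi_0\|_p\le(1+2e)e\|\psi\|_\infty\le18\|\psi\|_\infty$. Since $\psi-L'\psi=\psi_0-L'\psi_0$, we conclude from (4) that
$$L'\big((\psi-L'\psi)^q\big)\le2^{q-1}\big(L'(\psi_0^q)+|L'\psi_0|^q\big)\le(36\tau\|\psi\|_\infty)^q.\qquad∎$$

*Proof of Statement 2.* Put $\lambda=\lambda(K)$. Choose an even $\beta=\Theta(D^2pq/\varepsilon^2)$ large enough that
$$\big(36e(D+1)\tau\big)^2\le\varepsilon^2/8 .$$
Take $\chi$ from Lemma B.3 with $E=\beta+1$. It suffices to prove $L(\chi(f))\le2e^\beta$, so we may assume $L(\chi(f))>0$. Apply Lemma B.4 with $\sigma=\chi(f)$.

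*Step 1: $f$ concentrates at a feasible value.* The point $\bar x=L'(x)$ satisfies every affine inequality valid on $K$, so $\bar x\in K$. The matrix $\rho=L'(yy^{\mathsf T})$ is positive semidefinite with trace one. Hence $\bar f=\operatorname{tr}(\rho\,\mathbf{SJ}(\bar x))$ lies in $[-1,\lambda]$.

Write $x^{[t]}$ for $t$ copies of $x$. Then $f-\bar f=f_0+\dots+f_D$, where
$$f_0=\operatorname{tr}\big((yy^{\mathsf T}-\rho)T(x^{[D]})\big),\qquad f_t=\operatorname{tr}\Big(\rho\big[T(x^{[t]},\bar x^{[D-t]})-T(x^{[t-1]},\bar x^{[D-t+1]})\big]\Big).$$
In $f_0$, replace all $D$ copies of $x$ by vertices. In $f_t$ with $t\ge1$, replace the first $t-1$ copies by vertices. In each case the result is $\psi-L'\psi$ for a test with $\|\psi\|_\infty\le1$. Lemma B.2, applied with the $q$-th power, and Lemma B.4 give
$$L'(f_t^q)\le V^D(36\tau)^q\le(36e\tau)^q .$$
The univariate inequality $t^2\le\frac2qt^q+1-\frac2q$, after rescaling, yields $L'(f_t^2)\le(36e\tau)^2$. Therefore
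$$L'\big((f-\bar f)^2\big)\le(D+1)\sum_tL'(f_t^2)\le\varepsilon^2/8 .$$

*Step 2: the weight is small there.* If $|t-\bar f|\le\varepsilon/2$, then $t\in I$ and so $\chi(t)\le1$. Consequently
$$\chi(t)\Big(\frac{\varepsilon^2}4-(t-\bar f)^2\Big)\le\frac{\varepsilon^2}4\qquad\text{for all }t\in\mathbb R.$$
Substitute $t=f$, multiply by the square $\phi^{\beta-q}$, and apply $L$. With Step 1, this gives
$$Z'\,\frac{\varepsilon^2}8\le\frac{\varepsilon^2}4L(\phi^{\beta-q})\le\frac{\varepsilon^2}4 .$$
So $Z'\le2$, and $L(\chi(f))\le e^\beta Z'\le2e^\beta$.

All representations used have degree $O(d\deg\chi+\beta+dq)=O(d^4\varepsilon^{-5/2}\log^2V)$. Lemmas B.3 and B.1 finish the proof. ∎

### B.5 Proof of Theorem 4.1

We first turn a gap for a scalar polynomial into a gap for a game.

**Lemma B.5.** *Let $Y$ be a polytope in a product $\Delta'$ of probability simplices. Let $F$ be a polynomial with $|F|\le1$ and $\|\nabla^2F\|\le H$ on $\Delta'$, where $H$ is a positive integer. Suppose that $F\le\theta$ on $Y$, where $0\le\theta\le1$. Suppose also that a linear functional $L_0$ is nonnegative on $Q_\ell(Y)$, with $L_0(1)=1$ and $L_0(F)\ge\theta+\frac1{10}$.*

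*Then the three inequalities of Theorem 4.1 hold for a game of degree $\deg F+2$ in which one player chooses from $Y$ and the other mixes over $2H$ actions.*

*Proof.* Let $z$ be the second player's strategy. Let $\omega\in\mathbb R^{2H}$ have $H$ entries equal to $(2H)^{-1/2}$ and $H$ entries equal to $-(2H)^{-1/2}$. Put $t=\omega^{\mathsf T}z$, so that $t^2\le1/(2H)$. Define
$$u_1=-\tfrac12t^2F(x)-\|x\|^2,\qquad u_2=\tfrac12t^2F(x)-\tfrac12\big(\theta+\tfrac1{20}\big)\|z\|^2 .$$
The mixed derivatives cancel on symmetrization, leaving
$$\mathbf{SJ}=\Big(-\tfrac12t^2\nabla^2F-2\mathrm I\Big)\oplus\Big(F\,\omega\omega^{\mathsf T}-\big(\theta+\tfrac1{20}\big)\mathrm I\Big).$$
The first two inequalities follow. In any certificate for $\lambda-y^{\mathsf T}\mathbf{SJ}y$, substitute a feasible $z$ and $y=(0,\omega)$, and apply $L_0$. This gives $\lambda\ge L_0(F)-\theta-\frac1{20}\ge\frac1{20}$. ∎

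**Proof of Statement 1.** We use the following result of [Gri01, Sch08]. For all large $n$ there is an average $F$ of signed multilinear monomials $\pm\xi_i\xi_j\xi_k$ with $F\le\frac12$ on $\{\pm1\}^n$. There is also a linear functional $L_0$ on functions on $\{\pm1\}^n$ with $L_0(1)=L_0(F)=1$ and $L_0(P^2)\ge0$ for $\deg P\le cn$.

Take $n$ two-action simplices. Regard $F$ as a polynomial in $\xi_i=x_{i,+}-x_{i,-}$, and evaluate $L_0$ by substituting $x_{i,\pm}=(1\pm\xi_i)/2$. These functions equal their own squares on $\{\pm1\}^n$, so $L_0$ is nonnegative on $Q_\ell$ for $\ell\le cn-1$. By multilinearity, $F\le\frac12$ on the whole product. Apply Lemma B.5 with $\theta=\frac12$ and $H=4$. Here $V=8\cdot2^n$. ∎

**Proof of Statement 2.** Fix $\delta=10^{-4}$ and a large integer $b$.

*Step 1: the polytope.* Consider a $b\times b$ grid with $n=b^2$ cells, and call its rows and columns *lines*. An action consists of a line $\Gamma$ and signs $a\in\{\pm1\}^\Gamma$. Let $\Delta'$ be the simplex on these $N=2b\,2^b$ actions, and let $x^\circ$ be its center. The *mass* of a line is $\sum_ax_{\Gamma,a}$. For each cell $i$, put
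$$A_i=\sum_aa_ix_{\mathrm{row}(i),a},\qquad B_i=\sum_aa_ix_{\mathrm{col}(i),a},\qquad\text{and let}\quad F=4\sum_iA_iB_i .$$
The quantities $|A_i|$ and $|B_i|$ are at most the masses of their lines. So $|F|$ is at most four times the product of the total row mass and the total column mass, which gives $|F|\le1$. Also $\|\nabla^2F\|\le4N$.

Define $Y\subseteq\Delta'$ by requiring every line to have mass at least $(1-\delta)/(2b)$, and by
$$g_\xi(x):=\frac1{10}-\frac2b\sum_i\xi_iA_i(x)\ge0\qquad\text{for all }\xi\in\{\pm1\}^n .$$
On $Y$ we have $\sum_i|A_i|\le b/20$. The column masses exceed $1/(2b)$ by at most $\delta$ in total, and the sum of $|A_i|$ over any one column is at most $1$. Hence $F\le\frac1{10}+4\delta\le0.11$ on $Y$.

*Step 2: two measures.* Let $w$ be uniform on $[-1,1]^n$, and set
$$x(w)_{\Gamma,a}=\frac1{2b}\prod_{i\in\Gamma}\frac{1+a_iw_i}2 .$$
At this point $A_i=B_i=w_i/(2b)$. Therefore $\mathbb E\,F(x(w))=\frac13$ and $g_\xi(x(w))=\frac1{10}-\xi^{\mathsf T}w/n$.

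Given $w$, draw vertices $v=(v_1,\dots,v_\ell)$ independently with probabilities $x(w)$. Let $P$ have degree at most $\ell$, and let $\Phi$ be its polar form in $\ell$ arguments. Then
$$G(w):=P(x(w))=\mathbb E[\Phi(v)\mid w].$$

By (1), $\Phi(v)$ is a combination of values $P(z)$ with $z\in\Delta'$, of total absolute weight at most $(2e)^\ell$. Lagrange interpolation expresses each $P(z)$ through the values at $x^\circ+\frac{\delta j}\ell(z-x^\circ)$ for $0\le j\le\ell$. The total absolute weight of this second step is at most
$$\sum_j\frac{(\ell/\delta)^\ell}{j!\,(\ell-j)!}\le(2e/\delta)^\ell .$$
None of the weights depends on $P$ or $v$.

Draw $v$, and then choose one of the evaluation points with probability proportional to its absolute weight. Let $\nu$ be the law of this point. It is supported on $(1-\delta)x^\circ+\delta\Delta'$, where the mass constraints hold and $g_\xi\ge\frac1{10}-2\delta\ge\frac1{20}$. By Cauchy–Schwarz,
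$$\|\Phi(v)\|_{L^2}\le(4e^2/\delta)^\ell\,\|P\|_{L^2(\nu)}.\tag5$$

*Step 3: sampling smooths.* Let $G=\sum_SG_S$ be the orthogonal Efron–Stein decomposition. Thus $G_S$ depends only on $(w_i)_{i\in S}$ and has mean zero in each of these variables. Put $G_{\rm hi}=\sum_{|S|>2\delta n}G_S$.

Condition on the sampled lines, which are independent of $w$. Cell $i$ then receives some number $n_i$ of signs, with $\sum n_i=\ell b$. The pairs formed by $w_i$ and the signs of cell $i$ are independent across cells. So conditional expectation given $w$, acting on functions of the signs, is a tensor product of operators $\mathcal K_i$.

Each $\mathcal K_i$ preserves constants and means. Its norm on mean-zero functions is $\sqrt{n_i/(n_i+2)}$. Indeed, in the beta–binomial model with uniform prior, $\mathcal K_i\mathcal K_i^*$ has the Legendre polynomial of degree $j$ as an eigenfunction, with eigenvalue $\prod_{t=0}^{j-1}\frac{n_i-t}{n_i+2+t}$ [DKS08].

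At most $\delta n$ cells have $n_i>n_*:=\ell/(\delta b)$. So every $S$ with $|S|>2\delta n$ contains at least $\delta n$ cells with $n_i\le n_*$. On the sum of these components, the tensor product has norm at most $\exp(-\delta n/(n_*+2))$. Averaging over the lines and using (5), we obtain
$$\|G_{\rm hi}\|\le\zeta\|P\|_{L^2(\nu)},\qquad\zeta=(4e^2/\delta)^\ell\exp\Big(-\frac{\delta b^2}{n_*+2}\Big).$$
Take $\ell=\lfloor cb^{3/2}\rfloor$. For large $b$,
$$\log\zeta\le\Big(c\log\frac{4e^2}\delta-\frac{\delta^2}{2c}\Big)b^{3/2}.$$
Hence $\zeta\to0$ as $b\to\infty$, provided $c$ is small enough.

*Step 4: the functional.* Let $\mathbb E_i$ denote averaging over $w_i$. Since $\mathbb E[w_i(\mathbb E_iG)^2]=0$, we have $|\mathbb E[w_iG^2]|\le2\|G\|\,\|G-\mathbb E_iG\|$. Moreover,
$$\sum_i\|G-\mathbb E_iG\|^2=\sum_S|S|\,\|G_S\|^2\le n\big(2\delta\|G\|^2+\|G_{\rm hi}\|^2\big).$$
It follows that
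$$\mathbb E\big[G^2\,\xi^{\mathsf T}w/n\big]\le2\|G\|\big(\sqrt{2\delta}\,\|G\|+\|G_{\rm hi}\|\big)\le\tfrac1{10}\|G\|^2+20\|G_{\rm hi}\|^2 .$$

Define $L_0(P)=\frac{19}{20}\mathbb E\,P(x(w))+\frac1{20}\int P\,d\nu$. For large $b$ and $\deg P\le\ell$,
$$L_0(g_\xi P^2)\ge\big(\tfrac1{400}-20\zeta^2\big)\|P\|_{L^2(\nu)}^2\ge0 .$$
All other constraints hold pointwise on both supports. So $L_0$ is nonnegative on $Q_\ell(Y)$.

Finally, $L_0(F)\ge\frac{19}{60}-\frac1{20}>0.21$. Apply Lemma B.5 with $\theta=0.11$ and $H=4N$. Then $V=8N^2$, so $\log V=\Theta(b)$. ∎

**Proof of Statement 3.** Consider the triangle with coordinates $\xi_1,\xi_2$, and put $\xi_3=1-\xi_1-\xi_2$. Let $\mu$ be the uniform probability measure on the triangle. Let $\nu$ be the uniform probability measure on its two edges through the origin. Fix $g\in\{\xi_1,\xi_2,\xi_3\}$ and $P$ of degree at most $\ell$.

By Markov's inequality, on the triangle or on an edge, each derivative raises the supremum norm by a factor of at most $C\ell^2$. Hence $|P|$ is at least half its maximum on a homothetic copy of ratio $c\ell^{-2}$ around a maximizer. Integrating $gP^2$ over that copy gives
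$$\sup_{\rm triangle}|P|\le C\ell^3\mu(gP^2)^{1/2},\qquad\sup_{\rm edge}|P|\le C\ell^2\nu(gP^2)^{1/2}.$$
The second bound holds for each edge through the origin on which $g\not\equiv0$.

With subscripts denoting derivatives,
$$\partial_1\partial_2(gP^2)=2P(gP_{12}+g_1P_2+g_2P_1)+2gP_1P_2 .$$
Evaluate this at the origin. Bound $P(0)$ on an edge. The last term survives only for $g=\xi_3$, and then $P_1(0)$ can also be bounded on an edge. Bound the remaining factors on the triangle. With $A=C\ell^9\ge1$, we get
$$|\partial_1\partial_2(gP^2)(0)|\le A\,\nu(gP^2)^{1/2}\mu(gP^2)^{1/2}.$$

By the inequality of arithmetic and geometric means, the functional $\nu+A^{-2}\mu-2A^{-2}\partial_1\partial_2|_0$ is therefore nonnegative on every such $gP^2$. Its value at $1$ lies in $[1,2]$, and its value at $\xi_1\xi_2$ is at most $-A^{-2}$. Let $L_*$ be its normalization. Since the numbers $L_*(\xi_a\xi_{a'})$ sum to $1$,
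$$\sum_{a,a'=1}^3|L_*(\xi_a\xi_{a'})|\ge1+2A^{-2}.$$

Now take $n=\lceil A^2\rceil$ and $N=3^n$. On the simplex indexed by $i\in\{1,2,3\}^n$, define $L_0$ by substituting $x_i=\prod_{t=1}^n\xi^{(t)}_{i_t}$ and applying $L_*^{\otimes n}$. Under this substitution $\sum x_i=1$ identically.

A polynomial of degree at most $\ell$ in $x$ has degree at most $\ell$ in each $\xi^{(t)}$. So $P\mapsto L_0(x_iP^2)$ is a restriction of a tensor product of positive semidefinite forms. Summing over $i$ also gives $L_0(P^2)\ge0$. Thus $L_0$ is nonnegative on $Q_\ell$.

The numbers $L_0(x_ix_j)$ sum to $1$, while their absolute values sum to at least $(1+2A^{-2})^n\ge3$. Let $F=-\sum x_ix_j$, summed over the ordered pairs with $L_0(x_ix_j)<0$. Then $L_0(F)\ge1$, whereas $-1\le F\le0$ on the simplex. Apply Lemma B.5 with $\theta=0$ and $H=2N$. Here $V=4N^2$, so $\log V=O(\ell^{18})$. ∎
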